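# Negative inertia and a cube-root memory law for the proximal minimization algorithm on structured nonconvex and nonsmooth problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximal minimization algorithm, a linearized ADMM, for an objective $F(Ax)+G(y)+H(x,y)$ that is bounded below. Here $\|A\|\le1$, $F$ is $L$-smooth and $\ell$-weakly convex, $H$ is $\ell$-smooth, and $G$ is any proper lower semicontinuous function. Inertial terms built from the last $m$ steps are added to the $x$- and $y$-updates. The goal is an $\varepsilon$-KKT point at which stationarity in $y$ is measured with the proximal step $1/(2\ell)$. Let $\kappa=L/\ell\ge1$, and let $\Delta$ measure the initial objective gap and partial gradient. We show that an explicit *negative* inertia, directed against the past steps, reaches this goal in

$$O\Big(\max\big\{\kappa^{2/3}(m+1)^{-1/3},\ \sqrt\kappa\,\log(2\kappa)\big\}\,\ell\Delta/\varepsilon^2\Big)$$

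iterations. Bounded sequences converge if the objective has the Kurdyka–Łojasiewicz property. Apart from the logarithm, the bound is optimal among constant parameters that satisfy the step-size rule of linearized ADMM, have extrapolation weights at least $-1$ in the $y$-update, and drive the steps to zero on every such problem from every start. In this class, heavy-ball inertia of any length in the $y$-update cannot improve the order $\kappa^{2/3}$ attained without inertia.

**Mathematics Subject Classification:** 90C26; 65K05; 90C60

**Keywords:** Negative inertia; Proximal minimization algorithm; Nonconvex-nonsmooth optimization; Iteration complexity; Kurdyka–Łojasiewicz property

## 1 Introduction

This paper concerns the problem

$$\min_{x,y}\ \Phi(x,y):=F(Ax)+G(y)+H(x,y) \tag{1.1}$$

over Euclidean spaces, where $A$ is linear, $F$ and $H$ have Lipschitz gradients, and $G$ is proper and lower semicontinuous. A typical instance is sparse regression, with a least squares loss $F$, an $\ell_0$ or $\ell_{1/2}$ penalty $G$, and a quadratic coupling $H$.

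We rescale so that $\|A\|\le1$. Let $L$ be a Lipschitz constant of $\nabla F$, and let $\ell\le L$ bound both the Lipschitz constant of $\nabla H$ and the negative curvature of $F$. The ratio $\kappa=L/\ell$ is large when a stiff convex loss is softly coupled to the penalty.

When $A$ is the identity, (1.1) can be solved by the PALM method of Bolte et al. [3]. For a general operator, Boţ et al. [4] introduced the constraint $Ax=z$ and the augmented Lagrangian

$$\mathcal L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\frac\beta2\|Ax-z\|^2. \tag{1.2}$$

Their proximal minimization algorithm (PMA) takes a proximal gradient step of size $1/\mu$ in $y$, minimizes in $z$, takes a gradient step of size $1/\tau$ in $x$, and updates $u$. They allow a nonsmooth $F$ and assume that $A$ is surjective.

PMA belongs to the family of nonconvex ADMM. When a smooth term is split off, the analyses in [11, 22] take $\beta$ at least of order $L$, as do those for weakly convex problems in [15, 20]. Themelis and Patrinos [21] showed that ADMM needs such a penalty when an arbitrary nonconvex term enters the constraint. The recent results of Lin et al. [14], which need no smooth block, also use large penalties. Since a linearized method has $\tau\gtrsim\beta$, a penalty of order $L$ makes the iteration count proportional to $\kappa$.

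The factor $\sqrt\kappa$ is reached by the accelerated proximal point method of Kong et al. [9], which has an inner loop and a convex nonsmooth term. For composite problems without $G$, Li et al. [12] accelerate a single-loop method by extrapolating the multiplier.

Inertia, which goes back to Polyak [18], has been added to PALM [17] and to nonconvex ADMM [6], and multi-step versions appear in [13, 25]. Xue and Ma [23] added the terms

$$\theta\langle y,\,y^k-y^{k-1}\rangle\qquad\text{and}\qquad\theta(x^k-x^{k-1}),\qquad\theta>0,$$

to the $y$-subproblem and the $x$-gradient of PMA. They proved convergence under conditions that include $\beta>3L$, and reported faster convergence for larger $\theta$. Their proof bounds these terms by the Cauchy–Schwarz inequality, so it cannot show a gain.

Our starting point is the sign of these terms. They move the proximal center to $y^k-(\theta/\mu)(y^k-y^{k-1})$, in the direction opposite to heavy-ball extrapolation. Such negative inertia has been used in games [7, 19] and in finite-sum minimization [1]. The averaged proximal center of Zhang and Luo [24] is also of this type. We ask whether inertia can accelerate PMA, which sign it must have, and how the gain depends on its length.

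The meaning of stationarity matters here. For the $\ell_0$ and $\ell_{1/2}$ penalties, $\partial G(0)$ is the whole space, and a short proximal step can freeze the support. We therefore require, in the spirit of [2], that $y$ be a fixed point of a proximal gradient step of size $1/(2\ell)$. Every global minimizer has this property. We write iteration bounds as $\mathsf C\,\ell\Delta/\varepsilon^2$, with the residual and the gap $\Delta$ defined in Sect. 3. Our contributions, for objectives that are bounded below, are as follows.

- Compared with [23], we prove that negative inertia accelerates the method. With $m$ past steps and explicit weights, $\mathsf C=O(\max\{\kappa^{2/3}(m+1)^{-1/3},\sqrt\kappa\log(2\kappa)\})$. Bounded sequences converge when $\Phi$ itself is a Kurdyka–Łojasiewicz (KŁ) function.

- Compared with [9], the factor $\sqrt\kappa$ is reached up to a logarithm in a single loop and for an arbitrary $G$, once $m\ge\sqrt\kappa$.

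- We prove the lower bound $\mathsf C\gtrsim\max\{\kappa^{2/3}(m+1)^{-1/3},\sqrt\kappa\}$. It applies to constant parameters that satisfy the step-size rule (4.1), have $y$-extrapolation weights at least $-1$, and drive the steps to zero on all problems from all starts. If the $y$-inertia is absent or has the heavy-ball sign, then $\mathsf C\gtrsim\kappa^{2/3}$ for every $m$.

We are not aware of earlier work that determines the gain from the length of a negative inertial term. The proofs draw on three known ideas. Adding a squared velocity to a saddle function is due to Brayton and Moser [5], and a discrete function of this kind is used in [20]. Inequalities that hold only after summation over time are the basis of [10]. Orbits on roots of unity are used as counterexamples in [8]. The main new step is Lemma 3.2, in which the two inertial terms jointly absorb the coupling $H$ on each dyadic time scale.

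Section 2 collects notation and auxiliary results. Section 3 states the algorithm and proves convergence and the complexity bound. Section 4 gives the examples that show sharpness, and Sect. 5 concludes.

## 2 Notation and preliminaries

We write $\partial$ for the limiting subdifferential. For a sequence $x=(x^k)_{k\in\mathbb Z}$, put

$$(Sx)^k=x^{k-1},\qquad D_N=1-S^N,\qquad D=D_1 .$$

For finitely supported sequences, a norm or inner product *without a time index* is summed over time: $\langle\xi,\eta\rangle=\sum_k\langle\xi^k,\eta^k\rangle$. The shift $S$ is then an isometry.

**Lemma 2.1** *Let $\nabla F$ be $\kappa$-Lipschitz. Put $\zeta=z'-z$ and $\phi=\nabla F(z')-\nabla F(z)$. Then*

$$|F(z')-F(z)-\langle\nabla F(z),\zeta\rangle|\le\tfrac\kappa2\|\zeta\|^2 .$$

*If $F+\frac12\|\cdot\|^2$ is also convex, then*

$$\langle\phi,\zeta\rangle+\|\zeta\|^2\ge0,\qquad\|\phi\|^2\le\kappa\big(\langle\phi,\zeta\rangle+\|\zeta\|^2\big)+\|\zeta\|^2 .$$

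*Proof* The first inequality is the descent lemma. The gradient of $F+\frac12\|\cdot\|^2$ is cocoercive [16, Theorem 2.1.5], that is, $\|\phi+\zeta\|^2\le(\kappa+1)\langle\phi+\zeta,\zeta\rangle$. This gives the second inequality. Expanding the square gives $\|\phi\|^2\le(\kappa-1)\langle\phi+\zeta,\zeta\rangle+\|\zeta\|^2$, and hence the third. □

**Lemma 2.2** *Let $x$ and $h$ be sequences with finitely many nonzero increments, let $\xi=Dx$, and let $N\ge1$. Then:*

(i) $\|D_Nx\|\le N\|\xi\|$ *and* $\langle D_N\xi,\xi\rangle=\frac12\|D_N\xi\|^2$;

(ii) $\frac12\|\xi\|^2+\sum_{j=1}^{N-1}(1-\frac jN)\langle S^j\xi,\xi\rangle=\frac1{2N}\|D_Nx\|^2$;

(iii) *the numbers $I_N=N^{-2}\langle D_Nh,D_Nx\rangle$ satisfy* $|I_N-I_{2N}|\le\frac1{2N}\|D_Nh\|\,\|D_N\xi\|$.

*Proof* Parts (i) and (ii) follow from $D_Nx=\sum_{j=0}^{N-1}S^j\xi$ and from expanding the squares. For (iii), use $D_{2N}=(1+S^N)D_N$ and the Haar identity

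$$\langle(1+S^N)f,(1+S^N)g\rangle+\langle D_Nf,D_Ng\rangle=4\langle f,g\rangle$$

with $f=D_Nh$ and $g=D_Nx$. This gives $I_N-I_{2N}=\langle D_N^2h,D_N^2x\rangle/(4N^2)$. Finally, $\|D_N^2h\|\le2\|D_Nh\|$ and $\|D_N^2x\|\le N\|D_N\xi\|$. □

**Definition 2.1** [3] A proper lower semicontinuous function $f$ has the *KŁ property* at $\bar w\in\operatorname{dom}\partial f$ if there are $t_0>0$ and a continuous concave $\psi:[0,t_0)\to[0,\infty)$, with $\psi(0)=0$ and with a positive continuous derivative on $(0,t_0)$, such that

$$\psi'\big(f(w)-f(\bar w)\big)\operatorname{dist}\big(0,\partial f(w)\big)\ge1 \tag{2.1}$$

for all $w$ near $\bar w$ with $0<f(w)-f(\bar w)<t_0$. It is a *KŁ function* if this holds at every point of $\operatorname{dom}\partial f$. Semialgebraic functions are examples.

**Lemma 2.3** [3, Lemma 6] *If $f$ is constant on a compact set $\Omega$ and has the KŁ property at each point of $\Omega$, then (2.1) holds with a single pair $(t_0,\psi)$ on a neighborhood of $\Omega$.*

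## 3 Algorithm and its convergence

We first state the algorithm with general weights, and then choose them.

**Algorithm 3.1** (PMA with memory $m$) Fix an integer $m\ge0$, numbers $\beta,\tau,\mu>0$ and $\nu\ge0$, and real weights $a_1,\dots,a_m,b_1,\dots,b_m$. Choose $x^{-m},\dots,x^0$, $y^{-m},\dots,y^0$, $z^0$ and $u^0$. Write $\xi^k=x^k-x^{k-1}$ and $\eta^k=y^k-y^{k-1}$. For $k\ge1$, compute

$$y^k\in\arg\min_y\Big\{G(y)+\Big\langle\nabla_yH(x^{k-1},y^{k-1})+\sum_{j=1}^mb_j\eta^{k-j},\,y\Big\rangle+\frac\mu2\|y-y^{k-1}\|^2\Big\}, \tag{3.1a}$$

$$z^k\in\arg\min_z\Big\{F(z)+\langle u^{k-1},Ax^{k-1}-z\rangle+\frac\beta2\|Ax^{k-1}-z\|^2+\frac\nu2\|z-z^{k-1}\|^2\Big\}, \tag{3.1b}$$

$$x^k=x^{k-1}-\frac1\tau\Big(\nabla_xH(x^{k-1},y^k)+A^Tu^{k-1}+\beta A^T(Ax^{k-1}-z^k)+\sum_{j=1}^ma_j\xi^{k-j}\Big), \tag{3.1c}$$

$$u^k=u^{k-1}+\beta(Ax^k-z^k). \tag{3.1d}$$

*Remark 3.1* The case $m=\nu=0$ is PMA [4] with unit dual step. The case $m=1$, $a_1=b_1=\theta$, $\nu=\mu$ is the algorithm of [23]. The extrapolation weights are $-a_j/\tau$ and $-b_j/\mu$, so positive $a_j,b_j$ mean negative inertia. The memory requires storing $m$ past steps, but no further evaluations of $A$, $\nabla H$ or the proximal maps.

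**Assumption A** Let $0<\ell\le L$ and $\kappa=L/\ell$.

(i) $\|A\|\le1$, $\nabla F$ is $L$-Lipschitz, and $F+\frac\ell2\|\cdot\|^2$ is convex.

(ii) $\nabla H$ is $\ell$-Lipschitz, and $G$ is proper and lower semicontinuous.

(iii) $\inf\Phi>-\infty$.

**Assumption B** Let $J$ be a power of two with $1\le J\le\min\{m+1,\sqrt\kappa\}$, and let $n=1+\log_2J$. From now on the index $N$ runs over the $n$ values $1,2,4,\dots,J$. Put $\lambda_N=\frac1{2n}$ for $N<J$ and $\lambda_J=\frac12+\frac1{2n}$, so that $\sum_N\lambda_N=1$. The parameters satisfy

$$\beta\ge\ell\max\big\{800,\ 24n\sqrt\kappa,\ 6\kappa^{2/3}J^{-1/3}\big\},\qquad0\le\nu\le\beta,\qquad\mu=2\ell, \tag{3.2}$$

$$a_j=\frac\beta n\sum_{N>j}\frac1N\quad(j\ge0),\qquad b_j=\ell\sum_{N>j}\lambda_N\Big(1-\frac jN\Big)\quad(j\ge1),\qquad\tau=4\beta+a_0 .$$

The weights are nonnegative and vanish for $j\ge J$. Under these assumptions the algorithm is well defined. The $z$-subproblem is strongly convex. The $y$-subproblem is coercive because $G(y)\ge\inf\Phi-F(0)-H(0,y)$ and $\mu>\ell$.

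**Definition 3.1** Let $\varrho(x,y)$ be the infimum of $\|e\|$ over all $e$ such that

$$y\in\arg\min_{y'}\big\{G(y')+\langle\nabla_yH(x,y)+e,\,y'\rangle+\ell\|y'-y\|^2\big\}. \tag{3.3}$$

The point $(x,y)$ is *prox-stationary* if $\nabla_x\Phi(x,y)=0$ and (3.3) holds with $e=0$. The *KKT residual* $\mathcal R(x,y,z)\ge0$ is given by

$$\mathcal R^2=\|\nabla_xH(x,y)+A^T\nabla F(z)\|^2+\ell L\|Ax-z\|^2+\varrho(x,y)^2 .$$

*Remark 3.2* Prox-stationary points are critical points of $\Phi$, and global minimizers are prox-stationary by the descent lemma.

The weight $\ell L$ makes $\mathcal R$ a certificate for (1.1) itself. Expanding $F$ around $z$ and $H$ around $(x,y)$ gives

$$\Phi(x',y)\ge\Phi(x,y)-\tfrac{3}{2\ell}\mathcal R^2-2\ell\|x'-x\|^2\quad\text{for all }x'.$$

Hence a minimizer $x'$ of $\Phi(\cdot,y)+4\ell\|\cdot-x\|^2$ satisfies $\|x'-x\|\le\mathcal R/\ell$, $\|\nabla_x\Phi(x',y)\|\le8\mathcal R$ and $\varrho(x',y)\le2\mathcal R$.

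We call a start *standard* if $x^k=x^0$ and $y^k=y^0\in\operatorname{dom}G$ for all $k\le0$, $z^0=Ax^0$, and $u^0=\nabla F(z^0)$. Its *gap* is

$$\Delta=\Phi(x^0,y^0)-\inf\Phi+\ell^{-1}\|\nabla_x\Phi(x^0,y^0)\|^2 .$$

We write $\Phi_k=\Phi(x^k,y^k)$ and $\mathcal R_k=\mathcal R(x^k,y^k,z^k)$.

Dividing $F,G,H$, the multiplier and the parameters $\beta,\tau,\mu,\nu,a_j,b_j$ by $\ell$ leaves $(x^k,y^k,z^k)$ unchanged. **In all lemmas and proofs below we therefore take $\ell=1$ and $L=\kappa$.** The letter $C$ denotes constants that depend only on $\kappa$ and the parameters.

Put $M=\max\{6,3\kappa/\beta\}$. Using $n\le J\le\sqrt\kappa$ and (3.2), one checks for each of the two possible values of $M$ that

$$M\le\frac\beta{24},\qquad nJ\le\frac\beta{24},\qquad4Mn^2\le\beta,\qquad\frac{16M^2}J\le\frac{3\beta}4. \tag{3.4}$$

We use the abbreviations

$$\zeta^k=z^k-z^{k-1},\qquad r^k=Ax^k-z^k,\qquad v^k=u^k-\beta A\xi^k,\qquad h^k=\nabla_xH(x^{k-1},y^k),$$

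$$p^k=\sum_{j\ge0}a_j\xi^{k-j}=\frac\beta n\sum_N\frac{x^k-x^{k-N}}N,\qquad q^k=\frac12\eta^k+\sum_{j\ge1}b_j\eta^{k-j},$$

$$\delta_k^2=\|\xi^k\|^2+\|\eta^k\|^2+\|\zeta^k\|^2+\|r^k\|^2 .$$

By (3.1d), $v^k=u^{k-1}+\beta(Ax^{k-1}-z^k)$. So for $k\ge1$ the steps (3.1b)–(3.1d) read

$$\nabla F(z^k)+\nu\zeta^k=v^k,\qquad h^k+A^Tv^k+4\beta\xi^k+p^k=0,\qquad Du^k=\beta r^k. \tag{3.5}$$

Our merit function is the augmented Lagrangian plus a large multiple of a kinetic energy:

$$V_k=\mathcal L_\beta(x^k,y^k,z^k,u^k)+2ME_k,\qquad E_k=\frac\beta2\|r^k\|^2+\frac\nu2\|\zeta^k\|^2+2\beta\|\xi^k\|^2 .$$

It need not decrease at every step. The terms without a definite sign are collected in

$$T_k=\langle p^k,\xi^k\rangle+\langle q^k,\eta^k\rangle+2M\langle Dp^k+Dh^k,\xi^k\rangle .$$

**Lemma 3.1** *Suppose that Assumptions A and B hold. Then $\Phi_k\le V_k\le\Phi_k+C\delta_k^2$ for $k\ge1$, and for $k\ge2$,*

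$$V_k+\beta\|r^k\|^2+\frac\beta4\|\zeta^k\|^2+3\beta\|\xi^k\|^2+T_k\le V_{k-1}. \tag{3.6}$$

*For a standard start, (3.6) also holds for $k=1$, with $V_0:=\inf\Phi+\Delta$.*

*Proof* Write $\mathcal L_k=\mathcal L_\beta(x^k,y^k,z^k,u^k)$.

*Step 1: the augmented Lagrangian.* We follow the four updates in turn.

- Comparing $y^k$ with $y^{k-1}$ in (3.1a), with $\mu=2$, and applying the descent lemma to $H$ shows that the $y$-step changes $\mathcal L_\beta$ by at most $-\langle q^k,\eta^k\rangle$.
- The $z$-subproblem is $(\beta-1)$-strongly convex, so the $z$-step changes it by at most $-\frac{3\beta}8\|\zeta^k\|^2$.
- The gradient $\nabla_x\mathcal L_\beta$ is $(1+\beta)$-Lipschitz in $x$ and equals $-4\beta\xi^k-p^k$ before the $x$-step. This step therefore changes $\mathcal L_\beta$ by at most $-3\beta\|\xi^k\|^2-\langle p^k,\xi^k\rangle$.
- The $u$-step adds $\beta\|r^k\|^2$.

Hence

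$$\mathcal L_k-\mathcal L_{k-1}\le\beta\|r^k\|^2-\frac{3\beta}8\|\zeta^k\|^2-3\beta\|\xi^k\|^2-\langle p^k,\xi^k\rangle-\langle q^k,\eta^k\rangle. \tag{3.7}$$

*Step 2: the kinetic energy.* Let $k\ge2$ and $\phi^k=\nabla F(z^k)-\nabla F(z^{k-1})$. Taking differences in (3.5) gives

$$\phi^k+\nu D\zeta^k=Dv^k=\beta r^k-\beta AD\xi^k,\qquad Dh^k+A^TDv^k+4\beta D\xi^k+Dp^k=0. \tag{3.8}$$

Pair the first equation with $\zeta^k$ and the second with $\xi^k$, and use $A\xi^k-\zeta^k=Dr^k$. We obtain

$$\langle\phi^k,\zeta^k\rangle+\nu\langle D\zeta^k,\zeta^k\rangle+4\beta\langle D\xi^k,\xi^k\rangle+\beta\langle Dr^k,r^k\rangle=\beta\langle AD\xi^k,Dr^k\rangle-\langle Dp^k+Dh^k,\xi^k\rangle .$$

On the left we use $2\langle Dw^k,w^k\rangle=\|w^k\|^2-\|w^{k-1}\|^2+\|Dw^k\|^2$ for $w=\zeta,\xi,r$. On the right we use $2\langle AD\xi^k,Dr^k\rangle\le\|D\xi^k\|^2+\|Dr^k\|^2$. This yields

$$E_k-E_{k-1}+Q_k+\frac\beta2\|D\xi^k\|^2\le\|\zeta^k\|^2-\langle Dp^k+Dh^k,\xi^k\rangle, \tag{3.9}$$

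where

$$Q_k=\langle\phi^k,\zeta^k\rangle+\|\zeta^k\|^2+\frac\nu2\|D\zeta^k\|^2+\beta\|D\xi^k\|^2 .$$

By (3.8), $\beta r^k=\phi^k+\nu D\zeta^k+\beta AD\xi^k$. Lemma 2.1 and $\nu\le\beta$ then give

$$\beta\|r^k\|^2\le\frac3\beta\|\phi^k\|^2+3\nu\|D\zeta^k\|^2+3\beta\|D\xi^k\|^2\le MQ_k+\frac3\beta\|\zeta^k\|^2. \tag{3.10}$$

Add (3.7), $2M$ times (3.9), and twice (3.10). Since $2M+6/\beta\le\beta/8$, we get (3.6).

*Step 3: a standard start.* Put $\zeta^0=0$ and $g^0=\nabla_x\Phi(x^0,y^0)$, so that $E_0=0$ and $\mathcal L_0=\Phi_0$. At $k=0$ the first equation of (3.5) holds, and the second holds with right-hand side $g^0$. Thus Step 2 applies at $k=1$, with the additional term

$$-\langle g^0,\xi^1\rangle\le\frac1{2\beta}\|g^0\|^2+\frac\beta2\|D\xi^1\|^2$$

on the right of (3.9). The last summand cancels against the left of (3.9). The other contributes $M\|g^0\|^2/\beta\le\|g^0\|^2$ to (3.6), which is included in $V_0$.

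*Step 4: comparison with $\Phi_k$.* Since $u^k=\nabla F(z^k)+\nu\zeta^k+\beta A\xi^k$, we have

$$\mathcal L_k-\Phi_k=\big[F(z^k)+\langle\nabla F(z^k),r^k\rangle-F(z^k+r^k)\big]+\langle\nu\zeta^k+\beta A\xi^k,r^k\rangle+\frac\beta2\|r^k\|^2 .$$

By Lemma 2.1 this is at most $C\delta_k^2$ and at least

$$-\frac\kappa2\|r^k\|^2-\nu\|\zeta^k\|^2-\beta\|\xi^k\|^2\ge-2ME_k .$$

The bounds on $V_k$ follow. □

The difficulty is the term $2M\langle Dh^k,\xi^k\rangle$. It contains the increment of $y$ with the large factor $M$, and $\partial G$ has no monotonicity to offset it. The next lemma shows that the inertial terms control it after summation. It concerns arbitrary sequences, not only those produced by the algorithm.

**Lemma 3.2** *Suppose that Assumptions A and B hold. Let $x,y$ be any sequences on $\mathbb Z$ with finitely many nonzero increments, and define $\xi,\eta,h,p,q,T$ from them as above. Then*

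$$\sum_{k\in\mathbb Z}T_k\ge\frac14Y-2\beta\|\xi\|^2,\qquad\text{where}\quad Y=\sum_N\frac{\lambda_N}N\|D_Ny\|^2 .$$

*Proof* Parts (i) and (ii) of Lemma 2.2 give

$$\langle p,\xi\rangle\ge-\beta\|\xi\|^2,\qquad\langle q,\eta\rangle=\frac12Y,\qquad\langle Dp,\xi\rangle=\sum_N\frac\beta{2nN}\|D_N\xi\|^2. \tag{3.11}$$

The Lipschitz continuity of $\nabla H$ and the choice of $\lambda_N$ give

$$\|D_Nh\|^2\le N^2\|\xi\|^2+\|D_Ny\|^2,\qquad\sum_N\frac{\|D_Ny\|^2}N\le2nY,\qquad\|D_Jy\|^2\le2JY. \tag{3.12}$$

In the notation of Lemma 2.2(iii),

$$\langle Dh,\xi\rangle=I_1=I_J+\sum_{N<J}(I_N-I_{2N}).$$

By (3.12), the longest scale satisfies $|I_J|\le\|\xi\|^2+\sqrt{2Y/J}\,\|\xi\|$. On every shorter scale, Lemma 2.2(iii) and Young's inequality give

$$|I_N-I_{2N}|\le\frac\beta{2nN}\|D_N\xi\|^2+\frac n{8\beta N}\|D_Nh\|^2 .$$

The first terms on the right sum to at most $\langle Dp,\xi\rangle$. Using (3.12) and $\sum_{N<J}N\le J$ for the second terms, we find

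$$\langle Dp+Dh,\xi\rangle\ge-\Big(1+\frac{nJ}{8\beta}\Big)\|\xi\|^2-\frac{n^2}{4\beta}Y-\sqrt{2Y/J}\,\|\xi\| .$$

Multiply by $2M$ and use $2M\sqrt{2Y/J}\,\|\xi\|\le\frac18Y+\frac{16M^2}J\|\xi\|^2$. By (3.4),

$$2M\langle Dp+Dh,\xi\rangle\ge-\Big(3M+\frac{16M^2}J\Big)\|\xi\|^2-\Big(\frac18+\frac{Mn^2}{2\beta}\Big)Y\ge-\beta\|\xi\|^2-\frac14Y .$$

Adding the first two relations of (3.11) proves the lemma. □

For $i>J$, put $W_i=\sum_{|k-i|\le J}\delta_k^2$.

**Lemma 3.3** (Descent property) *Suppose that Assumptions A and B hold.*

(i) *For any start, any $i>J$ and any $K\ge i+J$,*

$$\Phi_K+\frac1{8n}\sum_{i<k\le K}\delta_k^2\le\Phi_i+CW_i. \tag{3.13}$$

(ii) *For a standard start and any $K\ge1$,*

$$\beta\sum_{k=1}^K\Big(\|r^k\|^2+\|\xi^k\|^2+\frac14\|\zeta^k\|^2\Big)+\frac14\hat Y\le\Delta, \tag{3.14}$$

*where $\hat Y$ is the quantity $Y$ of the stopped sequence $\hat y^k=y^{\min\{k,K\}}$.*

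*Proof* Take $i$ as given in (i), and take $i=0$ in (ii). Freeze the iterates outside $[i,K]$ by setting

$$(\hat x^k,\hat y^k)=(x^l,y^l),\qquad l=\min\{\max\{k,i\},K\}.$$

Let $\hat T_k$ and $\hat Y$ be formed from these sequences. Then $\hat T_k=0$ unless $i<k\le K$. Summing (3.6) over $i<k\le K$ and applying Lemma 3.2 to $(\hat x,\hat y)$ gives

$$V_K+\beta\sum_{i<k\le K}\Big(\|r^k\|^2+\|\xi^k\|^2+\frac14\|\zeta^k\|^2\Big)+\frac14\hat Y\le V_i+\sum_{i<k\le K}(\hat T_k-T_k).$$

In case (ii), the frozen and the true sequences agree up to time $K$, so the last sum vanishes. Since $V_K\ge\inf\Phi$, (3.14) follows.

In case (i), note that $T_k$ depends only on the iterates with indices $k-J-1,\dots,k$. Hence $\hat T_k=T_k$ for $i+J<k\le K$. For $i<k\le i+J$, both $|T_k|$ and $|\hat T_k|$ are at most $CW_i$, because $\|Dh^k\|\le\|\xi^{k-1}\|+\|\eta^k\|$. The term $N=1$ gives $\hat Y\ge\frac1{2n}\sum_{i<k\le K}\|\eta^k\|^2$. Together with the bounds on $V_K$ and $V_i$ in Lemma 3.1, this proves (3.13). □

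Next we express the residuals through the increments. Completing the square in (3.1a) shows that $(x^k,y^k)$ satisfies (3.3) with

$$e^k=\nabla_yH(x^{k-1},y^{k-1})-\nabla_yH(x^k,y^k)+2\eta^k+\sum_{j\ge1}b_j\eta^{k-j}. \tag{3.15}$$

By (3.5), the vector $g^k=\nabla_xH(x^k,y^k)+A^T\nabla F(z^k)$ equals

$$g^k=\big[\nabla_xH(x^k,y^k)-h^k\big]-4\beta\xi^k-p^k-\nu A^T\zeta^k. \tag{3.16}$$

Moreover, $\|\nabla_x\Phi(x^k,y^k)-g^k\|\le\kappa\|r^k\|$, and $(\nabla_x\Phi(x^k,y^k),-e^k)\in\partial\Phi(x^k,y^k)$. Therefore

$$\operatorname{dist}\big(0,\partial\Phi(x^k,y^k)\big)\le\|\nabla_x\Phi(x^k,y^k)\|+\|e^k\|\le C\sqrt{W_k}\qquad(k>J). \tag{3.17}$$

**Theorem 3.1** (Convergence) *Suppose that Assumptions A and B hold. For any start, the following statements are true.*

(i) *$\sum_k\delta_k^2<\infty$, and $\Phi_k$ converges to a finite limit $\Phi^*$.*

(ii) *If $\Phi$ is coercive, then $(x^k,y^k,z^k,u^k)$ is bounded.*

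(iii) *Every cluster point of $(x^k,y^k)$ is prox-stationary and has objective value $\Phi^*$.*

*Proof* (i) Fixing $i$ in (3.13) shows that $\sum_k\delta_k^2<\infty$ and that $\Phi_k$ is bounded. In particular $W_i\to0$. Then (3.13) gives $\limsup_K\Phi_K\le\liminf_i\Phi_i$, so $\Phi_k$ converges.

(ii) By (i) and coercivity, $(x^k,y^k)$ is bounded. So are $z^k=Ax^k-r^k$ and $u^k=\nabla F(z^k)+\nu\zeta^k+\beta A\xi^k$.

(iii) Let $(x^k,y^k)\to(x^*,y^*)$ along a subsequence. By (3.17), $\nabla_x\Phi(x^*,y^*)=0$ and $e^k\to0$. Passing to the limit in (3.3) along the subsequence gives, for every $y'$,

$$G(y^*)\le\liminf G(y^k)\le\limsup G(y^k)\le G(y')+\langle\nabla_yH(x^*,y^*),y'-y^*\rangle+\|y'-y^*\|^2 .$$

Thus $(x^*,y^*)$ is prox-stationary. The choice $y'=y^*$ gives $G(y^k)\to G(y^*)$ along the subsequence, and so $\Phi(x^*,y^*)=\Phi^*$. □

**Theorem 3.2** (Convergence of the whole sequence) *Suppose that Assumptions A and B hold, that $\Phi$ is a KŁ function, and that $(x^k,y^k)$ is bounded. Then $(x^k,y^k,z^k,u^k)$ has finite length, and $(x^k,y^k)$ converges to a prox-stationary point.*

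*Proof* The cluster set $\Omega$ of $(x^k,y^k)$ is compact, and the distance from $(x^k,y^k)$ to $\Omega$ tends to zero. By Theorem 3.1, Lemma 2.3 applies to $\Phi$ on $\Omega$. Let $\psi$ be the resulting function.

Put $k_i=i(2J+1)$, $w_i=W_{k_i}$ and $\Sigma_i=\sum_{l\ge i}w_l$. The windows that define the $w_i$ are disjoint and cover all large indices. Letting $K\to\infty$ in (3.13) and using (3.17), we find $C_1>0$ with

$$\Sigma_i\le C_1\max\{w_i,\ \Phi_{k_i}-\Phi^*\},\qquad\operatorname{dist}\big(0,\partial\Phi(x^{k_i},y^{k_i})\big)\le C_1\sqrt{w_i}.$$

If some $\Sigma_i$ vanishes, the sequence is eventually constant. Otherwise, consider two cases for each large $i$.

Case 1. $\Sigma_i\le C_1w_i$. Then

$$\sqrt{w_i}\le\sqrt{C_1}\,w_i/\sqrt{\Sigma_i}\le2\sqrt{C_1}\big(\sqrt{\Sigma_i}-\sqrt{\Sigma_{i+1}}\big).$$

Case 2. $\Sigma_i\le C_1(\Phi_{k_i}-\Phi^*)$. Since $\psi'$ is nonincreasing, (2.1) gives $C_1\sqrt{w_i}\,\psi'(\Sigma_i/C_1)\ge1$. By concavity,

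$$\sqrt{w_i}\le C_1w_i\,\psi'(\Sigma_i/C_1)\le C_1^2\big[\psi(\Sigma_i/C_1)-\psi(\Sigma_{i+1}/C_1)\big].$$

Both bounds are nonnegative and telescope. Hence $\sum_i\sqrt{w_i}<\infty$, and so $\sum_k\delta_k<\infty$. Since $Du^k=\beta r^k$, the whole sequence has finite length. Theorem 3.1(iii) identifies its limit. □

**Theorem 3.3** (Complexity) *Suppose that Assumptions A and B hold and that the start is standard. Then*

$$\sum_{k\ge1}\mathcal R_k^2\le74\,\beta\Delta .$$

*In particular, take the largest $J$ and then the smallest $\beta$ allowed by Assumption B. There is an absolute constant $C_0$ such that, for all $K\ge1$,*

$$\min_{1\le k\le K}\mathcal R_k^2\le C_0\max\Big\{\frac{\kappa^{2/3}}{(m+1)^{1/3}},\ \sqrt\kappa\,\log(2\kappa)\Big\}\frac{\ell\Delta}K. \tag{3.18}$$

*Proof* Fix $K$, and restrict $\xi,\eta,\zeta,r,g,e$ to $1\le k\le K$, extending them by zero. By (3.14),

$$\|\xi\|^2\le\Delta/\beta,\qquad\|r\|^2\le\Delta/\beta,\qquad\|\zeta\|^2\le4\Delta/\beta,\qquad\hat Y\le4\Delta .$$

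Since $\sum_{j\ge0}a_j=\beta$, (3.16) gives $\|g\|\le6\beta\|\xi\|+\beta\|\zeta\|\le8\sqrt{\beta\Delta}$. Since $\kappa\le\beta^2$, we also have $\kappa\|r\|^2\le\beta\Delta$.

It remains to bound $e$. For $1\le i<J$, the binary expansion of $i$, the Cauchy–Schwarz inequality, (3.12) and (3.4) give

$$\|D_i\hat y\|\le\sum_{N<J}\|D_N\hat y\|\le\sqrt{2nJ\hat Y}\le\sqrt{\beta\Delta/3}.$$

Also $\|\eta\|\le\sqrt{2n\hat Y}\le\sqrt{\beta\Delta/3}$. Summation by parts gives

$$\sum_{j\ge1}b_jS^j\eta=\sum_{i=1}^{J-1}(b_i-b_{i+1})\,SD_i\hat y ,$$

and the coefficients on the right are nonnegative with sum $b_1\le1$. Hence (3.15) yields

$$\|e\|\le\|\xi\|+4\sqrt{\beta\Delta/3}\le3\sqrt{\beta\Delta}.$$

Altogether, $\sum_{k\le K}\mathcal R_k^2\le(64+1+9)\beta\Delta$.

The largest $J$ exceeds $\frac12\min\{m+1,\sqrt\kappa\}$, and $n\le\log_2(2\kappa)$. Substituting these bounds in (3.2) gives (3.18). □

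## 4 Examples and sharpness

We now test Algorithm 3.1 with arbitrary parameters on examples that can be solved exactly. Fix $\ell$ and $L$, and put

$$\bar\tau=\tau+\sum_{j=1}^ma_j,\qquad\bar\mu=\mu+\sum_{j=1}^mb_j .$$

**Definition 4.1** A choice of parameters is *admissible* if it has the following two properties.

(i) It satisfies the step-size rule

$$\nu\le\beta\le\bar\tau. \tag{4.1}$$

(ii) On every problem satisfying Assumption A, and from every start, each generated sequence has $\xi^k\to0$ and $\eta^k\to0$.

Its *cost* $\mathsf C\in[0,\infty]$ is the least constant such that $\min_{1\le k\le K}\mathcal R_k^2\le\mathsf C\,\ell\Delta/K$ for all such problems, all sequences generated from a standard start, and all $K\ge1$.

For $m=0$, the inequality $\beta\le\bar\tau$ is the usual condition $\tau\ge\beta\|A\|^2$ of linearized ADMM at $\|A\|=1$. The parameters of [23] satisfy (4.1) when $\|A\|=1$. The parameters of Assumption B have $\bar\tau=5\beta$, and they are admissible by Theorem 3.1.

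As before, $\ell=1$ in the lemmas and proofs.

**Lemma 4.1** *An admissible choice has $\bar\mu>0$ and $\mathsf C\ge\bar\tau$. If $\mu>2$, then $\mathsf C=\infty$.*

*Proof* All variables are scalars in this proof, and $A=0$, $F=0$.

First let $G=H=0$. The increments satisfy

$$\tau\xi^k+\sum_{j=1}^ma_j\xi^{k-j}=0,\qquad\mu\eta^k+\sum_{j=1}^mb_j\eta^{k-j}=0, \tag{4.2}$$

with arbitrary initial values. By admissibility, every solution of (4.2) tends to zero. If $\bar\mu\le0$, the polynomial $\mu+\sum_jb_jw^j$ has a root $w_0\in(0,1]$. Then $\eta^k=w_0^{-k}$ is a solution that does not tend to zero. Hence $\bar\mu>0$.

Next let $t^k=0$ for $k\le0$, and let $\tau Dt^k+\sum_ja_jDt^{k-j}=1$ for $k\ge1$. The sequence $Dt^k-1/\bar\tau$ solves the first recursion in (4.2), so $t^k/k\to1/\bar\tau$. Given $K$, put

$$\bar x=\max_{0\le k\le K}t^k=K/\bar\tau+o(K),\qquad G=0,\qquad H(x,y)=-x+\tfrac12\max\{x-\bar x,0\}^2 .$$

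The standard start at the origin has $\Delta=\bar x+\frac32$. It produces $x^k=t^k$ and $\mathcal R_k\ge1$ for $k\le K$. Thus $K\le\mathsf C\,(K/\bar\tau+o(K))$, and letting $K\to\infty$ gives $\mathsf C\ge\bar\tau$.

Finally, let $\mu>2$ and choose $1<\gamma<\mu/2$. Let $G$ be the indicator function of $\{0,1\}$, and let $H(x,y)=-\gamma y$. From the standard start at the origin, $y^k=0$ for all $k$, while $\varrho(x^k,0)=\gamma-1>0$. Hence $\mathsf C=\infty$. □

With a small penalty, the multiplier lags behind $\nabla F(Ax^k)$ by about $\kappa/\beta$ iterations. The next lemma shows that this lag can sustain a slow rotation.

**Lemma 4.2** (Periodic orbits) *Let $\Lambda=\kappa/\beta-\nu/\kappa-1$, and suppose that $\bar\tau,\bar\mu,\Lambda>0$. Assume that either*

(a) $\bar\tau<\Lambda$, *or*

(b) $4\bar\tau\bar\mu<\Lambda^2$ *and* $2\bar\tau\le\kappa\Lambda$.

*Then there is a coercive semialgebraic problem satisfying Assumption A on which Algorithm 3.1 has a periodic orbit with $(x^k,y^k)$ nonconstant.*

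*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Take $F(z)=\frac\kappa2|z|^2$ and $A=\sigma I$, where $\sigma^2=s/\kappa$ and $s\in(0,\kappa]$ is chosen below. Let $\omega=2\pi/P$ for a large integer $P$, and put

$$w=e^{-\mathrm i\omega},\qquad d=1-w,\qquad a(w)=\tau+\sum_{j=1}^ma_jw^j,\qquad b(w)=\mu+\sum_{j=1}^mb_jw^j .$$

We look for an orbit $(x^k,y^k,z^k,u^k)=e^{\mathrm ik\omega}(\tilde x,\tilde y,\tilde z,\tilde u)$. On such sequences, $S$ and $D$ act as multiplication by $w$ and $d$. For any $\tilde x$, the steps (3.1b) and (3.1d) are satisfied by

$$\tilde z=\frac{\beta\sigma(1-d^2)}{\beta+d(\kappa+\nu d)}\,\tilde x,\qquad\tilde u=(\kappa+\nu d)\tilde z+\beta\sigma d\,\tilde x .$$

Step (3.1c) then becomes

$$\nabla_xH(x^{k-1},y^k)+Z\,x^{k-1}=0, \tag{4.3}$$

where $Z=s\Gamma_1+\Gamma_2$ and, as $\omega\to0$,

$$\Gamma_1=\frac{(1+\nu d/\kappa)(1-d^2)}{w\,\big(1+d(\kappa+\nu d)/\beta\big)}=1-\mathrm i\omega\Lambda+O(\omega^2),\qquad\Gamma_2=\frac{d\,a(w)}w=\mathrm i\omega\bar\tau+O(\omega^2).$$

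Case (a). Choose $s=-\operatorname{Im}\Gamma_2/\operatorname{Im}\Gamma_1$, so that $Z$ is real. Both $s$ and $Z$ tend to $\bar\tau/\Lambda$, so they lie in $(0,1)$ for large $P$.

Let $\chi(x)=\frac12|x|^2$ for $|x|\le1$ and $\chi(x)=|x|-\frac12$ otherwise. Take $H(x,y)=-Z\chi(x)$, and let $G$ be the indicator function of $\{0\}$. Assumption A holds, and $\Phi$ is coercive. The choice $\tilde x=1$, $\tilde y=0$ satisfies (4.3) and (3.1a).

Case (b). Choose $s=2\bar\tau/\Lambda\le\kappa$. Take $H(x,y)=-\gamma\langle x,y\rangle$, and let $G$ be the indicator function of the unit circle. Then $\Phi$ is coercive, and Assumption A holds if $0<\gamma\le1$. The choice $\tilde y=1$, $\tilde x=\gamma/(wZ)$ satisfies (4.3).

On the unit circle, the objective in (3.1a) equals a constant minus $\langle\Pi e^{\mathrm ik\omega},y\rangle$, where

$$\Pi=\mu-d\,b(w)+\gamma^2/Z .$$

So $y^k=e^{\mathrm ik\omega}$ is its unique minimizer provided that $\Pi$ is real and positive. We have

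$$\operatorname{Im}\big(d\,b(w)\big)=\omega\bar\mu+O(\omega^2),\qquad\operatorname{Im}\frac1Z=\omega\,\frac{s\Lambda-\bar\tau}{s^2}+O(\omega^2)=\frac{\omega\Lambda^2}{4\bar\tau}+O(\omega^2).$$

Let $\gamma^2$ be the ratio of the first quantity to the second. Then $\Pi$ is real, and $\gamma^2\to4\bar\tau\bar\mu/\Lambda^2\in(0,1)$. Moreover, $\Pi=\mu+\gamma^2/s+O(\omega)$. For large $P$ we therefore have $0<\gamma<1$ and $\Pi>0$. □

**Theorem 4.1** (Lower bound) *Every admissible choice of parameters satisfies*

$$\mathsf C\ge\frac14\max\Big\{\sqrt\kappa,\ \frac{\kappa^{2/3}}{(2+B)^{1/3}}\Big\},\qquad\text{where}\quad B=\max\Big\{0,\ \frac1\ell\sum_{j=1}^mb_j\Big\}.$$

*Proof* By Lemma 4.1 we may assume $\mu\le2$, so that $0<\bar\mu\le2+B$, and it suffices to prove the bound for $\bar\tau$ in place of $\mathsf C$. This is clear if $\bar\tau\ge\kappa/4$.

Otherwise (4.1) gives

$$\Lambda\ge\frac\kappa{\bar\tau}-\frac54\ge\frac{2\kappa}{3\bar\tau}>2,$$

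and in particular $2\bar\tau\le\kappa\Lambda$. Admissibility excludes the orbits of Lemma 4.2, so $\bar\tau\ge\Lambda$ and $4\bar\tau\bar\mu\ge\Lambda^2$. These inequalities give $\bar\tau^2\ge2\kappa/3$ and $\bar\tau^3\ge\kappa^2/(9(2+B))$. □

Combining the upper and lower bounds gives our main result.

**Theorem 4.2** (Memory law) *Let $\kappa\ge1$ and $m\ge0$, and let $C_0$ be the absolute constant of Theorem 3.3.*

(i) *Let $\mathsf C^*(\kappa,m)$ be the infimum of the cost over all admissible choices with memory $m$ and $b_j\le\mu$ for every $j$. Then*

$$\frac16\max\Big\{\frac{\kappa^{2/3}}{(m+1)^{1/3}},\ \sqrt\kappa\Big\}\le\mathsf C^*(\kappa,m)\le C_0\max\Big\{\frac{\kappa^{2/3}}{(m+1)^{1/3}},\ \sqrt\kappa\,\log(2\kappa)\Big\}.$$

*In particular, $\mathsf C^*(\kappa,m)=\Theta\big(\kappa^{2/3}(m+1)^{-1/3}\big)$ whenever $m+1\le\sqrt\kappa/\log^3(2\kappa)$. The upper bound is attained with $a_j,b_j\ge0$, that is, with negative inertia.*

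(ii) *The infimum of the cost over all admissible choices with memory $m$ and $\sum_jb_j\le0$ is $\Theta(\kappa^{2/3})$, uniformly in $m$.*

*Proof* (i) The parameters of Assumption B are admissible and have $0\le b_j\le\ell<\mu$. So (3.18) gives the upper bound. Conversely, a choice of finite cost has $\mu\le2\ell$ by Lemma 4.1, and hence $B\le2m$. Theorem 4.1 then gives the lower bound, because $4\cdot2^{1/3}<6$.

(ii) Here $B=0$, so Theorem 4.1 gives $\mathsf C\ge\kappa^{2/3}/6$. Assumption B with $J=1$ has $a_j=b_j=0$ for $j\ge1$. By Theorem 3.3, its smallest $\beta$ gives cost $O(\kappa^{2/3})$. □

*Remark 4.1* The rotation in Lemma 4.2(b) is resisted by $\bar\mu=\mu+\sum_jb_j$. Raising $\mu$ creates fixed points that are not prox-stationary. Raising $\sum_jb_j$ creates no new fixed points, because the inertial term vanishes at rest. This is why the sign used in [23] is the useful one. By Theorem 4.2, a single past step with $b_1\le\mu$ can improve the optimal cost by at most a constant factor.

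## 5 Conclusions

For problem (1.1) under Assumption A, negative inertia over $m$ steps lowers the optimal cost of the proximal minimization algorithm by a factor of order $(m+1)^{1/3}$, until the cost is within a logarithm of $\sqrt\kappa$. Heavy-ball inertia in the $y$-update gives no gain in order.

These lower bounds concern admissible constant parameters in Algorithm 3.1, with $b_j\le\mu$ in the memory law. They do not cover varying parameters, inner loops, or choices that violate (4.1). We have not optimized the numerical constants, and we do not know whether the logarithm in Theorem 4.2 is necessary.
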